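# A Short Convergence Proof for Computing the Riemannian Center of Mass on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bento, Bitar, Cruz Neto, Oliveira and Souza proved that steepest descent, with Armijo or fixed stepsizes, converges to the $L^1$ center of mass of finitely many noncollinear points of a Hadamard manifold, provided that the cost at the starting point is lower than at every data point. We give a short proof that uses neither the Kurdyka–Łojasiewicz property, nor Hessian comparison, nor convexity of the distance. Its geometric part consists of the law of cosines followed by the Cauchy–Schwarz inequality. The argument also gives the known linear rate under the same assumptions, and convergence to the $L^2$ center of mass from any starting point.

## 1 Introduction

The Riemannian $L^p$ center of mass of a finite data set minimizes a weighted sum of the $p$th powers of the distances to the data. It is a mean for $p=2$ and a median for $p=1$, and steepest descent is a natural way to compute it. Afsari et al. [1] analyzed this method with constant stepsizes for $p\ge 2$. The case $p=1$ is more delicate, because the cost is not differentiable at the data points and may have several minimizers.

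Bento et al. [2, Theorem 3.1] treated that case on Hadamard manifolds, for noncollinear data. They start the method at a point where the cost is lower than at every data point, a device also used for the Euclidean Fermat–Weber problem [3]. They then bound the Hessian of the cost by comparison theorems, infer that the cost is a Morse function, deduce the Kurdyka–Łojasiewicz inequality, and apply the abstract convergence theorem of [4]. Li et al. [5] obtained convergence and linear rates for $L^p$ centers of mass on more general manifolds, by means of quasi-Fejér estimates based on local lower curvature bounds, together with weak sharp minima.

The shortest route we know from the existing literature combines two facts. The first is the classical result that cluster points of steepest descent are critical; see [6, Chap. 4]. The second is the strict convexity of the cost for noncollinear data, which Yang [7] derived from the Hessian comparison theorem. In the wider setting of Hadamard spaces, Schötz [8] obtained uniqueness criteria and growth estimates for medians from second-order lower bounds on the distance along geodesics.

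In this paper, we keep the first fact, prove it in full, and dispense with the second. Convergence does not require strict convexity along all geodesics. It only requires that a critical point reached by the method be the unique minimizer, and this can be checked in the tangent space at that point. Lifting to the tangent space preserves distances from the base point and does not increase any other distance. The classical Euclidean certificate of optimality, a family of unit vectors with weighted sum zero (see Kuhn [9]), therefore applies unchanged. Existence of the center, its uniqueness and convergence of the method then follow together. The only external results needed are three textbook facts about Hadamard manifolds.

Section 2 states these facts, describes the method and proves its descent property. Section 3 proves the two convergence theorems of [2], for $p=1$ and $p=2$. Section 4, on which those proofs do not depend, derives the linear rate for $p=1$.

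## 2 Preliminaries

Throughout, $M$ is a finite-dimensional Hadamard manifold, that is, a complete, simply connected Riemannian manifold of nonpositive sectional curvature. Its distance is denoted by $d$. We use the following standard facts [10, 11], valid for all $x,a\in M$.

**(H1)** The map $\exp_x:T_xM\to M$ is a diffeomorphism and $d(x,\exp_xv)=\|v\|$. In particular, all geodesics are minimizing and closed balls are compact.

**(H2)** The function $\frac12d^2(\cdot,a)$ is smooth, with gradient $-\exp_x^{-1}a$ at $x$.

**(H3)** For all $u,v\in T_xM$, one has $d(\exp_xu,\exp_xv)\ge\|u-v\|$.

When squared, (H3) is the law of cosines in nonpositive curvature [10, Chap. 12, Lemma 3.1].

Fix $x^0\in M$. Let $f:M\to\mathbb R$ be continuous and coercive, so that the level set
$$C:=\{x\in M: f(x)\le f(x^0)\}$$
is compact, and assume that $f$ is smooth on an open set containing $C$. Let $L>0$ be any Lipschitz constant of $\operatorname{grad}f$ on $C$. By this we mean only that, for every geodesic segment $\gamma:[0,t]\to C$,
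$$\|P\operatorname{grad}f(\gamma(t))-\operatorname{grad}f(\gamma(0))\|\le Lt\|\gamma'(0)\|,\tag{1}$$
where $P$ is parallel transport along $\gamma$ back to $\gamma(0)$. Such a constant exists, because the covariant derivative of $\operatorname{grad}f$ is continuous, hence bounded, on $C$.

**Steepest Descent Method (SDM).** For $k=0,1,\dots$, put
$$x^{k+1}=\exp_{x^k}(-t_kg^k),\qquad g^k:=\operatorname{grad}f(x^k),$$
with the stepsizes chosen by one of the two rules of [2].

- *Armijo's rule.* For a given $\alpha\in\,]0,1[$, $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that $f(\exp_{x^k}(-tg^k))\le f(x^k)-\alpha t\|g^k\|^2$.
- *Fixed stepsize rule.* For given $\delta_1,\delta_2>0$ with $L\delta_1+\delta_2<1$, $t_k$ is any number in $]\delta_1,\,2(1-\delta_2)/L[$.

The next proposition is classical; compare [6, Chap. 4] and [12]. Since $f$ need not be differentiable outside $C$, its proof must check that the steps stay in $C$.

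**Proposition 2.1** *Under the assumptions above and with either rule, $\{x^k\}$ is well defined and lies in $C$, and there is $c>0$ such that*
$$f(x^{k+1})\le f(x^k)-c\|g^k\|^2\quad\text{for all }k.\tag{2}$$
*Every cluster point of $\{x^k\}$ is a critical point of $f$ lying in $C$.*

*Proof* Suppose that $x^k\in C$. If $g^k=0$, then $x^{k+1}=x^k$ and (2) holds. Otherwise, put $\varphi(t)=f(\exp_{x^k}(-tg^k))$. Since $\varphi'(0)<0$ and $\varphi(t)\to\infty$, there is a first $T>0$ with $\varphi(T)=\varphi(0)$. Up to time $T$ the geodesic lies in $C$, so (1) gives $\varphi'(t)\le(Lt-1)\|g^k\|^2$ on $[0,T]$. Integrating,
$$\varphi(t)\le\varphi(0)-t\Big(1-\frac{Lt}{2}\Big)\|g^k\|^2,\qquad 0\le t\le T.\tag{3}$$
Taking $t=T$ shows that $T\ge2/L$. Hence (3) holds on $[0,2/L]$.

For the fixed stepsize rule, (3) gives (2) with $c=\delta_1\delta_2$. For Armijo's rule, (3) shows that every $t\le2(1-\alpha)/L$ passes the test. Thus $t_k$ exists, and either $t_k=1$ or $2t_k>2(1-\alpha)/L$. This gives (2) with $c=\alpha\min\{1,(1-\alpha)/L\}$. In both cases $x^{k+1}\in C$, and the induction continues.

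Finally, $f$ is bounded below on $C$, so (2) forces $\|g^k\|\to0$. The last assertion follows because $\operatorname{grad}f$ is continuous on the closed set $C$. □

## 3 Convergence to the Riemannian $L^1$ and $L^2$ Centers of Mass

Let $a_1,\dots,a_n\in M$ have weights $w_i\ge0$ with $\sum_iw_i=1$. For $p\in\{1,2\}$, an $L^p$ center of mass is a minimizer of
$$f_p(x):=\frac1p\sum_{i=1}^nw_i\,d^p(x,a_i).$$
This function is continuous and coercive. Deleting the points of weight zero leaves $f_p$ unchanged and preserves the hypotheses of the theorems below, so we may assume that all $w_i>0$.

We begin with $p=1$. Given $x\notin\{a_1,\dots,a_n\}$, write
$$v_i:=\exp_x^{-1}a_i,\qquad u_i:=v_i/\|v_i\|.$$
By (H1), $\langle u_i,v_i\rangle=d(x,a_i)$. By (H2), $f_1$ is smooth near $x$ and $\operatorname{grad}f_1(x)=-\sum_iw_iu_i$. For every $v\in T_xM$, (H3) and the Cauchy–Schwarz inequality therefore give
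$$f_1(\exp_xv)\ \ge\ \sum_{i=1}^nw_i\|v_i-v\|\ \ge\ \sum_{i=1}^nw_i\langle u_i,v_i-v\rangle\ =\ f_1(x)+\langle\operatorname{grad}f_1(x),v\rangle.\tag{4}$$

**Proposition 3.1** *Suppose that $f_1(x)<\min_if_1(a_i)$ and $\operatorname{grad}f_1(x)=0$. Then:*

(a) *the vectors $u_1,\dots,u_n$ do not all lie on one line through the origin;*

(b) *$x$ is the unique minimizer of $f_1$ on $M$.*

*Proof* (a) Suppose that they do. Let $a_j$ be a data point nearest to $x$, and put $\gamma(s)=\exp_x(su_j)$. Then $a_i=\gamma(s_i)$ with $|s_i|\ge s_j>0$. Hence $f_1(\gamma(s))=\sum_iw_i|s-s_i|$ is affine on $[0,s_j]$, and its slope there is zero because $x$ is critical. So $f_1(a_j)=f_1(x)$, a contradiction.

(b) Let $v\ne0$. By (a), there is an $i$ such that $v$ is not a multiple of $u_i$. Then neither is $v_i-v$, so the second inequality in (4) is strict. Thus $f_1(\exp_xv)>f_1(x)$, and by (H1) this covers every point of $M$ other than $x$. □

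**Theorem 3.1** *Let $x^0\in M$ satisfy*
$$f_1(x^0)<\min_{1\le i\le n}f_1(a_i).\tag{5}$$
*Then the Riemannian $L^1$ center of mass exists and is unique, and SDM applied to $f_1$ from $x^0$ converges to it under either stepsize rule.*

*Proof* By (5), the compact level set $C$ contains no data point. So $f_1$ is smooth near $C$, and Proposition 2.1 applies. The sequence stays in $C$, hence has a cluster point, and each cluster point is a critical point in $C$. By Proposition 3.1(b), each is the unique minimizer of $f_1$. A sequence in a compact set with only one cluster point converges to that point. □

**Remark 3.1** This contains [2, Theorem 3.1]. There, $a_q$ is a data point of least cost and is assumed not to be a minimizer. The starting point is chosen on a geodesic from $a_q$ so that $f_1(x^0)<f_1(a_q)$, which is (5). Any Lipschitz constant of $\operatorname{grad}f_1$ on a set containing $C$ satisfies (1), so the full range of fixed stepsizes is covered.

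The noncollinearity assumed in [2] need not be imposed separately. If it is imposed and all the original weights are positive, Proposition 3.1(a) is immediate, and the geometric part of the proof reduces to (4) and its equality case.

For $p=2$, expanding a square replaces the Cauchy–Schwarz inequality, and we recover [2, Theorem 3.2].

**Theorem 3.2** *The Riemannian $L^2$ center of mass exists and is unique, and SDM applied to $f_2$ from any $x^0\in M$ converges to it under either stepsize rule.*

*Proof* By (H2), $f_2$ is smooth, so Proposition 2.1 applies. Let $x$ be any cluster point of $\{x^k\}$, and put $v_i=\exp_x^{-1}a_i$. Since $x$ is critical, $\sum_iw_iv_i=0$. Then (H3) gives, for all $v\in T_xM$,
$$f_2(\exp_xv)\ \ge\ \frac12\sum_{i=1}^nw_i\|v_i-v\|^2\ =\ f_2(x)+\frac12\|v\|^2.\tag{6}$$
Hence $x$ is the unique minimizer, and convergence follows from the compactness of $C$ as before. □

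**Remark 3.2** Inequality (6) is the well-known variance inequality; see Sturm [13, Proposition 4.4]. Inequality (4) plays the same role for the median.

## 4 Rate of Convergence

Linear convergence for the $L^1$ center of mass was established in [5], and quadratic growth of the cost in [7, 8]. In our setting, both follow from measuring the loss in the Cauchy–Schwarz step of (4).

Assume (5), let $x^*$ be the $L^1$ center of mass, and form the vectors $v_i,u_i$ at $x^*$. Put
$$R:=\max_{x\in C,\ 1\le i\le n}d(x,a_i),\qquad \mu:=\frac1{2R}\ \min_{\xi\in T_{x^*}M,\ \|\xi\|=1}\ \sum_{i=1}^nw_i\big(1-\langle u_i,\xi\rangle^2\big).$$
Proposition 3.1(a) shows that $\mu>0$.

**Theorem 4.1** *In the setting of Theorem 3.1, with $c$ as in (2), for all $k\ge 0$,*
$$\mu\,d^2(x^k,x^*)\ \le\ f_1(x^k)-f_1(x^*)\ \le\ e^{-c\mu k}\big(f_1(x^0)-f_1(x^*)\big).$$

*Proof* Write $\Delta_k=f_1(x^k)-f_1(x^*)$, $x^k=\exp_{x^*}v$ and $b_i=v_i-v$. By (H3), $\|b_i\|\le R$. The vectors $b_i$ and $-v$ have the same component orthogonal to $u_i$, so
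$$\|v\|^2-\langle u_i,v\rangle^2=\|b_i\|^2-\langle u_i,b_i\rangle^2\le2R\big(\|b_i\|-\langle u_i,b_i\rangle\big).$$
Multiplying by $w_i$, summing and using (4) at $x^*$, we get $\mu\|v\|^2\le\Delta_k$. This is the first inequality.

Next, (4) at $x^k$, applied to the vector $\exp_{x^k}^{-1}x^*$, gives $\Delta_k\le\|g^k\|\,d(x^k,x^*)$. Together with the first inequality, this yields $\|g^k\|^2\ge\mu\Delta_k$. As in Polyak's classical argument [14], (2) now gives $\Delta_{k+1}\le(1-c\mu)\Delta_k\le e^{-c\mu}\Delta_k$. □

## 5 Conclusions

On a Hadamard manifold, convergence of steepest descent to the $L^1$ center of mass, from a starting point satisfying (5), follows from the classical descent estimate and the single chain of inequalities (4). The $L^2$ case follows in the same way from (6). The algorithm is that of [2], where numerical experiments can be found. Our argument relies on (H3), so it does not address the extension to convex balls of arbitrary curvature mentioned in [2, Remark 2.2]. It bypasses, and does not reprove, the general result on nonconvex Kurdyka–Łojasiewicz functions that [2] quotes from [4].
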